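# Where Gradient Noise Matters in Accelerated Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how local the noise assumption in smooth stochastic convex optimization can be. The U-DoG method of Kreisler, Ivgi, Hinder and Carmon pays only for noise within distance $2d_0$ of the minimizer $x_\star$, where $d_0=\|x_0-x_\star\|$. We show that the set that matters is the *sphere with diameter* $[x_0,x_\star]$. Noise in a small ball around any one point of this sphere can stop every dimension-free method. Conversely, controlling the noise on any fixed neighborhood of the sphere suffices for a near-optimal, parameter-free rate. Noise inside the sphere cannot prevent convergence, but it impairs acceleration. If the noise is unrestricted at depth greater than $\gamma d_0$ and at most $\sigma$ elsewhere, the minimax error after $T$ queries is of order $\beta d_0^2\min\{1/(\gamma T^2),\,T^{-4/3}\}+\sigma d_0/\sqrt T$.

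## 1 Introduction

We study the minimization of a convex, $\beta$-smooth function from unbiased stochastic gradients whose noise level depends on the query point. Such dependence is common: in least squares, the noise grows without bound away from the minimizer. When the noise is at most $\sigma$ everywhere, the optimal error after $T$ queries is of order $\beta d_0^2/T^2+\sigma d_0/\sqrt T$ [16, 18].

Kreisler et al. [15] attain this rate up to logarithms with U-DoG, which needs neither $\beta$ nor $d_0$. Their guarantee is also *local*. If the noise at $x$ is at most $\mathfrak b(x)$, their Theorem 2 bounds the error, with high probability, by
$$\widetilde O\Big(\frac{\beta d_0^2}{T^2}+\frac{d_0\sqrt{V_T}}{\sqrt T}+\frac{d_0\mathfrak b_\star}{T}\Big),\qquad \mathfrak b_\star=\max_{\|x-x_\star\|\le 2d_0}\mathfrak b(x),\tag{1}$$
where $V_T$ is the empirical noise variance along the trajectory. The ball in (1) comes from their iterate stability analysis, which leaves open how much of it is needed. One might guess that a neighborhood of the segment $[x_0,x_\star]$ would do.

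**Our contribution.** We show that such a neighborhood is neither sufficient nor necessary. The relevant set is the *Thales sphere*
$$\mathcal S=\{x:\langle x-x_0,\,x_\star-x\rangle=0\},$$
which meets the segment only at its endpoints. Our main results are two lower bounds for randomized algorithms.

- A small noisy ball centered at any $p\in\mathcal S$ can be as harmful as noise everywhere (Theorem 1).
- Even with exact gradients on and outside $\mathcal S$, noise in its interior can degrade the rate $T^{-2}$ to $T^{-4/3}$ (Theorem 2).

Two algorithms show that these bounds are sharp. Theorem 3 matches Theorem 2 up to a constant at every depth. Theorem 4 gives a parameter-free method whose error depends only on the noise near $\mathcal S$. Table 1 summarizes the results.

| Noise is at most $\sigma$... | Error | Source |
|---|---|---|
| within $2d_0$ of $x_\star$ | $\widetilde O\big(\frac{\beta d_0^2}{T^2}+\frac{\sigma d_0}{\sqrt T}\big)$, parameter-free | U-DoG [15] |
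| except in one ball of radius $\rho$ centered on $\mathcal S$ | $\Omega(\beta\rho^2)$ for every $T$ | Theorem 1 |
| except at depth greater than $\gamma d_0$ inside $\mathcal S$ | $\Theta\big(\beta d_0^2\min\{\frac1{\gamma T^2},\frac1{T^{4/3}}\}+\frac{\sigma d_0}{\sqrt T}\big)$ | Theorems 2 and 3 |
| within $\gamma d_0$ of $\mathcal S$, for fixed $\gamma>0$ | $\widetilde O\big(\frac{\beta d_0^2}{T^2}+\frac{\sigma d_0}{\sqrt T}\big)$, parameter-free | Theorem 4 |

*Table 1: Dimension-free rates when the noise is unrestricted outside the stated region, for $\sigma\le\beta d_0\sqrt T$.*

### 1.1 Related work

**Local noise assumptions.** Analyses of clipped methods require noise bounds only on a ball of radius $O(d_0)$ around the solution [9, 20]. Parameter-free methods achieve similar locality without knowing $d_0$ [5, 11, 15], and U-DoG is the closest prior result to ours. Later accelerated methods relax the required prior knowledge or tail assumptions [12, 22]. We know of no work that identifies which region is necessary.

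**Lower bounds.** The price of not knowing $d_0$ or the noise level is studied in [2, 6, 14]. Our lower bounds hold with both known. Devolder et al. [8] show that biased oracles limit acceleration, whereas our oracles are unbiased.

We borrow Nesterov's chain [19] in the robust, randomly rotated form of Woodworth and Srebro [21], and oracles that reveal a gradient with small probability [1]. The idea of a convex "wall" that penalizes irrelevant directions without exposing hidden ones is from Bubeck et al. [4], though our wall differs from theirs. Proposition 1 resembles the interface estimate of Modica and Mortola [17].

**The Thales ball.** With exact information, Haugazeau's projection method [10] and its descendants [3] keep their iterates in the ball bounded by $\mathcal S$. Algorithm 2 uses Haugazeau's update. Our algorithms add one observation: encountering large noise can itself yield a halfspace containing $x_\star$.

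## 2 Preliminaries and oracle framework

**Notation.** We write $\mathbb B(c,\rho)$ for a closed Euclidean ball and $[s]_+=\max\{s,0\}$. We translate so that $x_0=0$. The *depth* of a point is
$$\operatorname{dep}(x)=d_0/2-\|x-x_\star/2\|.$$
It is 1-Lipschitz, vanishes exactly on $\mathcal S$, and satisfies
$$\langle x,x_\star-x\rangle=\operatorname{dep}(x)\big(d_0-\operatorname{dep}(x)\big)=\tfrac12\big(d_0^2-\|x\|^2-\|x-x_\star\|^2\big).\tag{2}$$

**Assumption 1 (Standing assumption).** The function $f:\mathbb R^n\to\mathbb R$ is convex and $\beta$-smooth, with a minimizer $x_\star$ of norm $d_0>0$. A query at $x$ returns $\mathfrak b(x)$, for a fixed function $\mathfrak b$, and a fresh sample $\mathcal G(x)$. The sample satisfies $\mathbb E\mathcal G(x)=\nabla f(x)$ and $\|\mathcal G(x)-\nabla f(x)\|\le\mathfrak b(x)$.

This is the information that U-DoG uses. An algorithm may be randomized, makes at most $T$ queries anywhere in $\mathbb R^n$, and returns any point $x_{\rm out}$. Its *error* is $f(x_{\rm out})-f(x_\star)$.

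**Soft maximum.** For functions $h,\ell$ and $\varepsilon>0$, define
$$h\vee_\varepsilon\ell=\max_{\lambda\in[0,1]}\big\{(1-\lambda)h+\lambda\ell-\varepsilon\lambda^2/2\big\}.$$
The maximizing $\lambda$ is $(\ell-h)/\varepsilon$ clipped to $[0,1]$, and the gradient is $(1-\lambda)\nabla h+\lambda\nabla\ell$. The soft maximum is at least $\max\{h,\ell-\varepsilon/2\}$. It has the value and gradient of $h$ where $\ell\le h$, and those of $\ell-\varepsilon/2$ where $\ell\ge h+\varepsilon$.

## 3 Lower bounds

Both constructions have the form $h\vee_\varepsilon\ell$. The function $h$ has a narrow valley, and $\ell$ is a gentle slope that leads along the valley to $x_\star$. The slope is visible only where $h\lesssim\varepsilon$, and that is where we put the noise. Both bounds remain true if the oracle also reveals $f(x)$ whenever $\mathfrak b(x)=0$.

### 3.1 Noise at one point of the sphere

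We begin with a single noisy ball (see Appendix A.1 for the proof).

**Theorem 1.** *Let $\beta,\sigma>0$, $T\ge1$ and $0<\rho\le D\le d_0$. For all large enough $n$, there are a point $p\in\mathbb R^n$ and a distribution over instances of Assumption 1 with the following properties.*

1. *The minimizer is unique, $p\in\mathcal S$, and $\|p-x_\star\|=D$.*
2. *The noise bound is $\mathfrak b=\sigma\sqrt T\,\mathbf 1_{\mathbb B(p,\rho)}$, and the noise variance is at most $\sigma^2$.*
3. *Every algorithm, even one given $p$ and the whole function $\mathfrak b$, has with probability at least $1/2$ error*
$$\Omega\Big(\min\Big\{\beta\rho^2,\frac{\sigma D}{\sqrt T}\Big\}\Big).$$

When $D$ is comparable to $d_0$, this matches both noise terms in (1), using a noisy ball whose radius is only of order $T^{-1/4}$. Taking $\sigma$ large gives error $\Omega(\beta\rho^2)$ for any $T$.

The sphere appears because $p\in\mathcal S$ means $x_\star-p\perp p$. We can then draw $x_\star-p$ at random so that knowing $p$ gives no correlation with it. From outside the noisy ball, the function looks radially symmetric around $p$.

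### 3.2 Noise inside the sphere

Our second result concerns the interior (see Appendix A.3 for the proof). For $\gamma\in[0,1/2]$, write
$$\bar\gamma=\max\{\gamma,T^{-2/3}\}.$$

**Theorem 2.** *Let $\beta,d_0>0$, $T\ge1$ and $\gamma\in[0,1/2]$. For all large enough $n$, there is a distribution over instances of Assumption 1, each with a unique minimizer and with $\mathfrak b(x)=0$ whenever $\operatorname{dep}(x)\le\gamma d_0$, on which every algorithm has with probability at least $1/2$ error*
$$\Omega\Big(\frac{\beta d_0^2}{\bar\gamma T^2}\Big).$$

To describe the construction, take $d_0=1$ and orthonormal vectors $v_1,\dots,v_{T+1}$. Set
$$\mu=\frac1{\sqrt{2T}},\qquad \theta=\frac{\mu}{16\sqrt{\bar\gamma}},\qquad \varepsilon=\Big(\frac{\theta\mu}{9}\Big)^2=\Theta\Big(\frac1{\bar\gamma T^2}\Big),\qquad \tau=\frac{\sqrt\varepsilon}{2(T+1)}.$$
Let $p_k=\mu(v_1+\dots+v_k)$ for $0\le k\le T$, and let $x_\star=p_{T+1}=p_T+v_{T+1}/\sqrt2$. All these points lie on $\mathcal S$. Define
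$$C_k=\operatorname{conv}\bigcup_{i=0}^k\mathbb B\big(p_i,(T+1-i)\tau\big).$$
With $u_0\equiv\mu$ and $u_k(x)=\langle v_k,x\rangle$, the function $h$ is a chain plus a wall:
$$h(x)=\frac12\sum_{k=1}^T\big[u_{k-1}(x)-u_k(x)-2\tau\big]_+^2+\frac12\operatorname{dist}(x,C_{T+1})^2.\tag{3}$$

Until an algorithm reaches the end of the chain, every low point of $h$ that it can query lies deep inside the sphere (see Appendix A.2 for the proof).

**Proposition 1.** *If $h(x)\le2\varepsilon$ and $|u_T(x)|\le\tau$, then $\operatorname{dep}(x)\ge2\bar\gamma$.*

The idea is that the coordinates of such a point must fall from $\mu$ to nearly zero. Spreading the fall over $W$ coordinates gives chain value about $\mu^2/W$ and depth about $W\mu^2$. Their product is $\mu^4\asymp T^{-2}$, so a low value forces a large depth. A smooth wall confines $x$ only to within about $\sqrt\varepsilon$. The argument therefore needs $\sqrt\varepsilon\lesssim\bar\gamma$, which produces the threshold $T^{-2/3}$.

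## 4 Matching upper bounds

### 4.1 Rate of convergence with a noisy interior

If the noise can be large only inside $\mathcal S$, then a noisy query $z$ certifies $\langle z,x_\star\rangle\ge\|z\|^2$. Algorithm 1 runs Lan's accelerated method [16] and restarts it slightly beyond this hyperplane.

> **Algorithm 1.** Input: $\beta,d_0,\sigma,\gamma,T$.
>
> Set $\rho=\bar\gamma d_0$, $J=\lceil1/\bar\gamma\rceil$ and $N=\lfloor T/(2J)\rfloor$. If $N=0$, return $0$.
>
> Set $\eta=\min\{1/(4\beta),\,d_0/(\sigma\sqrt{JN^3})\}$, $A_k=k(k+1)/2$, $\mathcal K=\mathbb B(0,2d_0)$ and $y=0$.
>
> Run $2J$ epochs. Each begins with $y\leftarrow\operatorname{Proj}_{\mathcal K}(y)$ and $\bar x\leftarrow y$, and then does the following for $k=1,\dots,N$.
>
> 1. Query $z=(A_{k-1}\bar x+ky)/A_k$.
> 2. If $\mathfrak b(z)>\sigma$, set $\mathcal H=\{u:\langle z/\|z\|,u\rangle\ge\|z\|+\rho\}$ and $\mathcal K=\mathbb B(0,2d_0)\cap\mathcal H$, and abort the epoch.
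> 3. Otherwise set $y\leftarrow\operatorname{Proj}_{\mathcal K}(y-\eta k\mathcal G(z))$ and then $\bar x\leftarrow(A_{k-1}\bar x+ky)/A_k$.
>
> Return the average of the final $\bar x$ over the epochs that were not aborted.

**Theorem 3.** *Let $\gamma\in[0,1/2]$, and suppose $\mathfrak b(x)\le\sigma$ whenever $\operatorname{dep}(x)\le\gamma d_0$. Then Algorithm 1 has expected error*
$$O\Big(\frac{\beta d_0^2}{\bar\gamma T^2}+\frac{\sigma d_0}{\sqrt T}\Big).$$

The proof is in Appendix B.1. Each restart pushes the queries outward by $\rho$, so there are at most $J$ restarts. When $\gamma<T^{-2/3}$, the halfspace may miss $x_\star$, but smoothness limits the resulting error to $O(\beta\rho^2)$.

For uniformly bounded noise, the classical lower bound is $\Omega(\min\{\beta d_0^2,\sigma d_0/\sqrt T\})$ [18]. Together with Theorems 2 and 3, it gives the minimax rate in Table 1.

### 4.2 A parameter-free method that needs only the sphere

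We now allow arbitrary noise on both sides of $\mathcal S$ and drop the knowledge of problem parameters. Our building block is UniXGrad [13] on a small ball, with a computable certificate (see Appendix B.2 for the proof).

**Proposition 2.** *There is a procedure $\mathrm{Probe}(c,\rho,N,\delta)$ that makes $2N$ queries and returns $(\hat x,\bar g,\zeta)$ with*
$$0\le\zeta\le O\Big(\frac{\beta\rho}{N^2}+\sqrt{\frac{\log(2/\delta)}N}\sup_{\mathbb B(c,\rho)}\mathfrak b\Big).\tag{4}$$
*With probability at least $1-\delta$,*
$$f(\hat x)-f(x_\star)\le\langle\bar g,c-x_\star\rangle-\rho\|\bar g\|+\zeta\big(\rho+\|c-x_\star\|\big).\tag{5}$$

> **Algorithm 2.** Input: $r_\epsilon,\gamma,\delta,T$. Set $\kappa=\gamma^2/18$.
>
> The $j$th probe overall uses $N=\lfloor T/(4j^2)\rfloor$ and failure probability $\delta/(2j^2)$. If a probe would have $N=0$, return $0$. A probe *stalls* if $\zeta\ge\kappa\|\bar g\|$. Otherwise it gives a direction $e=-\bar g/\|\bar g\|$.
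>
> 1. Probe at $c=0$ with radii $r_\epsilon,2r_\epsilon,4r_\epsilon,\dots$ until one stalls. Call its radius $r$.
> 2. Set $\rho=\gamma r/8$ and $c=0$. While $\|c\|\le r/\gamma$, probe at $c$ with radius $\rho$.
>    - If it stalls, set $c\leftarrow c+\rho c/\|c\|$, leaving the loop if $c=0$.
>    - Otherwise move $c$ to the least-norm point of $\{u:\langle c,u-c\rangle\ge0,\ \langle e,u-c\rangle\ge\rho/2\}$, leaving the loop if this set is empty.
> 3. Among all probes that stalled, return the $\hat x$ of the one with smallest $\zeta$.

**Theorem 4.** *Let $\gamma,\delta\in(0,1/2]$ and $0<r_\epsilon\le d_0$. Put $\mathfrak b_\gamma=\sup\{\mathfrak b(x):|\operatorname{dep}(x)|\le\gamma d_0\}$ and $\Lambda=\gamma^{-4}+\log(d_0/r_\epsilon)$. Algorithm 2 makes at most $T$ queries, and with probability at least $1-\delta$ its error is*
$$O\Big(\frac{\Lambda^4}{\gamma^3}\cdot\frac{\beta d_0^2}{T^2}+\frac{\Lambda\sqrt{\log(\Lambda/\delta)}}{\gamma^3}\cdot\frac{\mathfrak b_\gamma d_0}{\sqrt T}\Big).$$

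The proof is in Appendix B.3. The center stays on or inside $\mathcal S$ while its norm grows, so some probe must stall near $\mathcal S$. That probe has a small $\zeta$.

### 4.3 Corollary: which regions can replace the ball

A closed set $\mathcal A\subseteq\mathbb R_+^2$ specifies a region in every dimension and at every scale. Its noise level is
$$\mathfrak b_{\mathcal A}=\sup\big\{\mathfrak b(x):(\|x-x_0\|,\|x-x_\star\|)/d_0\in\mathcal A\big\}.$$
The bound (1) uses $\mathcal A=\mathbb R_+\times[0,2]$. By (2), the sphere $\mathcal S$ corresponds to the quarter circle $\{s^2+t^2=1\}$.

**Corollary 1.** *If $\mathcal A$ omits a point of the quarter circle, then for every $T$ the dimension-free minimax error over instances with $\mathfrak b_{\mathcal A}=0$ is $\Omega_{\mathcal A}(\beta d_0^2)$. If $\mathcal A$ contains a neighborhood of the quarter circle in $\mathbb R_+^2$, then a parameter-free method attains error $\widetilde O_{\mathcal A}(\beta d_0^2/T^2+\mathfrak b_{\mathcal A}d_0/\sqrt T)$.*

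*Proof.* In the first case, $\mathcal A$ omits a neighborhood of some point $(s,t)$ of the quarter circle with $t>0$. Apply Theorem 1 with $D=td_0$, $\rho/d_0$ small and $\sigma$ large. In the second case, (2) shows that $|\operatorname{dep}(x)|\le\gamma d_0$ implies $|s^2+t^2-1|\le3\gamma$ for the normalized distances $(s,t)$ of $x$. Hence $\mathfrak b_\gamma\le\mathfrak b_{\mathcal A}$ for small $\gamma$, and Theorem 4 applies. ∎

### 4.4 Discussion: how complete is the picture?

1. **The lower bounds concern general oracles in high dimension.** Our oracles are not constructed as gradients of smooth convex sample losses, and such structure could allow smaller regions. Theorem 2 also uses that $\mathfrak b$ is observed only at queried points.

2. **The sharp dependence on $\gamma$ is one-sided.** Theorem 3 uses known parameters and bounded noise outside $\mathcal S$. We have not optimized the powers of $\gamma$ in Theorem 4. Corollary 1 does not settle sets that contain the quarter circle but no neighborhood of it.

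3. **Theorem 4 improves the region in (1), but not every feature of (1).** It charges the noise bound at rate $T^{-1/2}$, whereas U-DoG charges only the empirical variance at that rate.

## A Proofs for Section 3 (the lower bounds)

We use Lemmas 1–3 from Appendix C and the following consequence of Chebyshev's inequality. If $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $x$ is fixed, then
$$\mathbb P\big(|\langle w,x\rangle|>\tau\|x\|\big)\le\frac1{m\tau^2}.\tag{6}$$

### A.1 Proof of Theorem 1

**The function.** By rescaling $f$ and $\sigma$ together, we may assume $\beta=18$. Fix $p$ with $\|p\|^2=d_0^2-D^2$. Draw $w$ uniformly from the unit sphere of a fixed $(n-1)$-dimensional subspace orthogonal to $p$, and put $x_\star=p+Dw$. Set
$$\varepsilon=\min\Big\{\frac{\rho^2}{16},\frac{\sigma D}{8\sqrt T}\Big\},\qquad\tau=\min\Big\{\frac\rho{2D},\frac\varepsilon{\rho^2}\Big\}\le\frac1{16}.$$
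Let $C=\operatorname{conv}(\mathbb B(p,\rho/2)\cup\{x_\star\})$, and define
$$h=\tfrac12\operatorname{dist}(\cdot,C)^2,\qquad \ell(x)=\varepsilon\big(1-\langle w,x\rangle/D\big),\qquad f=h\vee_\varepsilon\ell.$$
By Lemma 2, $f$ is convex and 18-smooth, with unique minimizer $x_\star$ and $f(x_\star)=0$.

**Comparison with a radial function.** Define $h_0(x)=\frac12[\|x-p\|-\rho/2]_+^2$ and $f_0=h_0\vee_\varepsilon\varepsilon$. Neither depends on $w$. Call $x$ *typical* if $|\langle w,x-p\rangle|\le\tau\|x-p\|$, and recall that $\langle w,p\rangle=0$. Since $\tau D\le\rho/2$, Lemma 3 shows that $h$ and $h_0$ have the same value and gradient at typical points.

Suppose $x$ is typical and $s=\|x-p\|>\rho$. Then
$$h_0(x)\ge s^2/8\ge2\varepsilon s^2/\rho^2\ge\varepsilon(1+s/\rho)\ge\max\{\ell(x),\varepsilon\}.$$
So $f$ and $f_0$ have the same value and gradient at $x$, and $f(x)\ge\varepsilon$.

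Suppose instead that $x$ is typical and lies in $\mathbb B(p,\rho)$. The weights $\lambda$ in the two soft maxima differ by at most $|\ell(x)-\varepsilon|/\varepsilon\le\tau\rho/D$. Since $\|\nabla h_0(x)\|\le\rho/2$ and $\|\nabla\ell\|=\varepsilon/D$,
$$\|\nabla f(x)-\nabla f_0(x)\|\le\frac{\tau\rho^2}{2D}+\frac\varepsilon D\le\frac{2\varepsilon}D.\tag{7}$$
Also $f(x)\ge\ell(x)-\varepsilon/2\ge\varepsilon/4$. Thus every typical point has error at least $\varepsilon/4$.

**The oracle.** At typical points of $\mathbb B(p,\rho)$, return
$$\nabla f_0(x)+4TZ\big(\nabla f(x)-\nabla f_0(x)\big),$$
where $Z$ is a fresh Bernoulli variable with mean $1/(4T)$. Elsewhere return $\nabla f(x)$. This oracle is unbiased. By (7), its noise is at most $8T\varepsilon/D\le\sigma\sqrt T$ and its variance is at most $16T\varepsilon^2/D^2\le\sigma^2$.

**Coupling.** Run the algorithm with the responses $(\nabla f_0(x),\mathfrak b(x))$. Its queries and output are then independent of $w$. By (6), for large $n$ they are all typical with probability at least $3/4$. All $T$ coins vanish with probability at least $3/4$. When both events occur, the true run coincides with this run by induction over the queries, and its error is at least $\varepsilon/4$. ∎

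### A.2 Proof of Proposition 1

The wall gives $\operatorname{dist}(x,C_{T+1})\le2\sqrt\varepsilon$, and all the radii in $C_{T+1}$ are at most $\sqrt\varepsilon$. So some $y\in\operatorname{conv}\{p_0,\dots,p_{T+1}\}$ has $\|x-y\|\le3\sqrt\varepsilon$. Write
$$y=\mu\sum_{k=1}^Ts_kv_k+\frac{s_{T+1}}{\sqrt2}v_{T+1},\qquad1=s_0\ge s_1\ge\dots\ge s_{T+1}\ge0.$$
The chain term in (3) is at most $2\varepsilon$. The triangle inequality in $\mathbb R^T$ therefore gives
$$\mu\Big(\sum_{k=1}^T(s_{k-1}-s_k)^2\Big)^{1/2}\le2\sqrt\varepsilon+2\tau\sqrt T+2\|x-y\|\le9\sqrt\varepsilon=\theta\mu.\tag{8}$$
We also have $\mu s_T\le\tau+3\sqrt\varepsilon\le\theta\mu$. Since $\bar\gamma T\ge1$, we have $\theta=(512\bar\gamma T)^{-1/2}<1/8$.

So the sequence $s_0,\dots,s_T$ falls from $1$ to below $1/8$ in steps smaller than $1/8$. The indices with $s_k\in[1/4,3/4]$ form an interval, say of size $W$. Its first value exceeds $5/8$ and its last is below $3/8$. Cauchy–Schwarz and (8) give $1/4\le\theta\sqrt W$. Hence
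$$\langle y,x_\star-y\rangle\ge\mu^2\sum_{k=1}^Ts_k(1-s_k)\ge\frac{3\mu^2W}{16}\ge\frac{3\mu^2}{256\,\theta^2}=3\bar\gamma.$$
By (2) with $d_0=1$, this implies $\operatorname{dep}(y)\ge3\bar\gamma$. Finally, $\bar\gamma^{3/2}\ge1/T$ gives
$$\|x-y\|\le3\sqrt\varepsilon=\frac1{96T\sqrt{\bar\gamma}}\le\bar\gamma,$$
and so $\operatorname{dep}(x)\ge2\bar\gamma$. ∎

### A.3 Proof of Theorem 2

**The function.** Draw $(v_1,\dots,v_{T+1})$ as a uniformly random orthonormal system. Let $\ell(x)=\varepsilon(1-\sqrt2\langle v_{T+1},x\rangle)$ and $f_1=h\vee_\varepsilon\ell$. The function $h$ in (3) is convex and 5-smooth. By Lemma 2, $f_1$ is 86-smooth, with unique minimizer $x_\star$ and minimum $0$.

To make distant queries uninformative, set $\psi(x)=100(\|x\|^2-1)$ and $f=f_1\vee_1\psi$. Since $f_1(x)\le43(\|x\|+1)^2$, for $\|x\|\ge3$ we have $\psi-f_1>1$ and so $f=\psi-1/2$. The gradients of $\psi$ and $f_1$ are bounded by an absolute constant on $\mathbb B(0,3)$. By Lemma 1, $f$ is convex and $\beta_0$-smooth for an absolute constant $\beta_0$. As $f\ge f_1$ and $f(x_\star)=0$, its unique minimizer is $x_\star$.

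**The oracle.** Let
$$\mathcal N=\{x:h(x)\le2\varepsilon,\ |u_T(x)|\le\tau\}.$$
By Proposition 1, points of $\mathcal N$ have depth greater than $\gamma$. In particular they satisfy $\|x\|\le1$ and $\|x-x_\star\|\le1$, so $\|\nabla f(x)\|\le\beta_0$.

On $\mathcal N$, return $4TZ\nabla f(x)$ with $Z$ as in Appendix A.1, and set $\mathfrak b=4T\beta_0$. Elsewhere return $\nabla f(x)$ and set $\mathfrak b=0$.

**A reference run.** For $t\le T$, let
$$h_t(x)=\frac12\sum_{k=1}^t\big[u_{k-1}(x)-u_k(x)-2\tau\big]_+^2+\frac12\operatorname{dist}(x,C_{t-1})^2.$$
Answer the $t$th query $x_t$ as follows.

- If $\|x_t\|\ge3$, answer exactly according to $\psi-1/2$.
- If $\|x_t\|<3$ and $h_t(x_t)\le2\varepsilon$, return gradient $0$ and noise bound $4T\beta_0$.
- Otherwise answer exactly according to $h_t\vee_1\psi$.

Let $x_{T+1}$ be the output of this run, and let $\nu_t=x_t-\operatorname{Proj}_{C_{t-1}}(x_t)$. Both $x_t$ and $\nu_t$ are determined by $v_1,\dots,v_{t-1}$ and the algorithm's random seed. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By (6), for large $n$ the following holds with probability at least $3/4$:
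$$|\langle v_j,x_t\rangle|\le\tfrac\tau3\|x_t\|\quad\text{and}\quad|\langle v_j,\nu_t\rangle|\le\tau\|\nu_t\|\qquad\text{for all }1\le t\le j\le T+1.\tag{9}$$

**Coupling.** Suppose that (9) holds and all $T$ coins vanish, which has probability at least $1/2$. We check that the true oracle gives the reference answer at each $x_t$. This is immediate if $\|x_t\|\ge3$, so assume $\|x_t\|<3$.

By (9), $|\langle v_j,x_t\rangle|\le\tau$ for $j\ge t$. The chain terms with $k>t$ and their gradients therefore vanish at $x_t$. For $j\ge t$, (9) also gives
$$\langle\nu_t,p_j-p_{t-1}\rangle\le(j-t+1)\tau\|\nu_t\|.$$
By Lemma 3, $x_t$ has the same projection on $C_{t-1}$ and $C_{T+1}$. So $h$ and $h_t$ have the same value and gradient at $x_t$.

Since $|u_T(x_t)|\le\tau$, we have $x_t\in\mathcal N$ exactly when $h_t(x_t)\le2\varepsilon$, and in that case the answers agree. Otherwise $\ell(x_t)\le2\varepsilon<h(x_t)$. Then $f_1$ has the value and gradient of $h_t$ at $x_t$, and the answers again agree.

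The true run therefore outputs $x_{T+1}$. If $\|x_{T+1}\|\ge3$, its error exceeds $1$. Otherwise (9) gives
$$f(x_{T+1})\ge\ell(x_{T+1})-\varepsilon/2\ge\varepsilon(1/2-\sqrt2\tau)\ge\varepsilon/4.$$
Replacing $f$ by $(\beta d_0^2/\beta_0)f(\cdot/d_0)$ and rescaling the oracle completes the proof. ∎

## B Proofs for Section 4 (the upper bounds)

### B.1 Proof of Theorem 3

Note that $J\le2/\bar\gamma$. If $N=0$, then $T<4T^{2/3}$, so $T<64$ and the bound $f(0)-f(x_\star)\le\beta d_0^2/2$ suffices. Otherwise $N\ge T/(4J)$.

**Restarts.** If an epoch aborts at $z$, then $\operatorname{dep}(z)>\gamma d_0$, and so $0<\|z\|<d_0$. The point $z+\gamma d_0z/\|z\|$ has nonnegative depth. By (2),
$$\langle z/\|z\|,x_\star\rangle\ge\|z\|+\gamma d_0.$$
Thus $u=\operatorname{Proj}_{\mathcal H}(x_\star)$ is within $\rho-\gamma d_0$ of $x_\star$. It lies in the new $\mathcal K$ and satisfies
$$f(u)-f(x_\star)\le\varepsilon_0:=\tfrac\beta2(\rho-\gamma d_0)^2.$$
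We use $u$ as the comparator until the next abort, and use $x_\star$ before the first.

All queries lie in the current $\mathcal K$. Successive aborting points therefore have norms that increase by at least $\rho$. Hence at most $J$ epochs abort and at least $J$ complete.

**One step.** We recall the argument of [16]. Index the iterates of an epoch by $k$, and let $\xi_k=\mathcal G(z_k)-\nabla f(z_k)$. Since $\bar x_k-z_k=k(y_k-y_{k-1})/A_k$ and $k^2\le2A_k$, smoothness and convexity give
$$A_kf(\bar x_k)\le A_{k-1}f(\bar x_{k-1})+kf(u)+k\langle\nabla f(z_k),y_k-u\rangle+\beta\|y_k-y_{k-1}\|^2.$$
The projection step gives
$$2\eta k\langle\mathcal G(z_k),y_k-u\rangle\le\|y_{k-1}-u\|^2-\|y_k-u\|^2-\|y_k-y_{k-1}\|^2.$$
Let $\Phi_k=A_k(f(\bar x_k)-f(u))+\|y_k-u\|^2/(2\eta)$. Young's inequality and $\beta\le1/(4\eta)$ yield
$$\Phi_k\le\Phi_{k-1}+\eta k^2\sigma^2+k\langle\xi_k,u-y_{k-1}\rangle.\tag{10}$$
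Whether step $k$ is executed depends on $z_k$ but not on $\xi_k$. The last terms in (10), summed over all executed steps, therefore have mean zero.

**Summation.** When the comparator changes from $u$ to $u'$, we have $\|u-u'\|\le2\rho$. All the points involved lie in $\mathbb B(0,2d_0)$, so
$$\|\operatorname{Proj}_{\mathcal K}(y)-u'\|^2\le\|y-u'\|^2\le\|y-u\|^2+16\rho d_0.$$
These increases total at most $16J\rho d_0\le32d_0^2$.

Sum (10) over all epochs, and drop the nonnegative errors of the aborted ones. This gives
$$A_N\,\mathbb E\sum_{\text{complete epochs}}\big(f(\bar x_N)-f(x_\star)\big)\le\frac{33d_0^2}{2\eta}+2J\big(A_N\varepsilon_0+\eta N^3\sigma^2\big).$$
By convexity, the expected error is at most
$$\frac{33d_0^2}{\eta JN^2}+2\varepsilon_0+4\eta N\sigma^2=O\Big(\frac{\beta d_0^2}{JN^2}+\frac{\sigma d_0}{\sqrt{JN}}+\varepsilon_0\Big).$$
We have $JN\ge T/4$ and $JN^2\ge\bar\gamma T^2/32$. Finally, $\varepsilon_0=0$ unless $\bar\gamma=T^{-2/3}$, in which case $\varepsilon_0\le\beta d_0^2T^{-4/3}=\beta d_0^2/(\bar\gamma T^2)$. ∎

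### B.2 Proof of Proposition 2

**The procedure.** Let $\mathbb B=\mathbb B(c,\rho)$, $A_t=t(t+1)/2$, $y_0=\hat x_0=c$ and $Q_0=0$. For $t=1,\dots,N$, put $H_t=\sqrt{Q_{t-1}}/\rho$ and compute
$$m_t=\mathcal G\Big(\tfrac{A_{t-1}\hat x_{t-1}+ty_{t-1}}{A_t}\Big),\qquad x_t\in\arg\min_{x\in\mathbb B}\Big\{t\langle m_t,x\rangle+\tfrac{H_t}2\|x-y_{t-1}\|^2\Big\},$$
$$\hat x_t=\tfrac{A_{t-1}\hat x_{t-1}+tx_t}{A_t},\qquad g_t=\mathcal G(\hat x_t),\qquad y_t\in\arg\min_{y\in\mathbb B}\Big\{t\langle g_t,y\rangle+\tfrac{H_t}2\|y-y_{t-1}\|^2\Big\}.$$
Then set $q_t=t^2\|g_t-m_t\|^2$ and $Q_t=Q_{t-1}+q_t$. Define $\bar g=A_N^{-1}\sum_ttg_t$, $\bar{\mathfrak b}_t=\max_{1\le k\le t}\mathfrak b(\hat x_k)$ and
$$\mathcal R=\max_{u\in\mathbb B}\sum_tt\langle g_t,x_t-u\rangle=\sum_tt\langle g_t,x_t-c\rangle+A_N\rho\|\bar g\|.$$
Return $\hat x=\hat x_N$, $\bar g$, and
$$\zeta=\frac{[\mathcal R]_+}{A_N\rho}+\frac{2N\bar{\mathfrak b}_N\sqrt{2N\log(2/\delta)}}{A_N}.$$

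**Proof of (4).** We follow [13]. The two optimality conditions give, for $u\in\mathbb B$,
$$t\langle g_t,x_t-u\rangle\le\tfrac{H_t}2\big(\|y_{t-1}-u\|^2-\|y_t-u\|^2\big)+\sqrt{q_t}\|x_t-y_t\|-\tfrac{H_t}2\big(\|x_t-y_{t-1}\|^2+\|x_t-y_t\|^2\big).$$
The first terms sum to at most $2\rho\sqrt{Q_N}$. Replacing $H_t$ by $H_{t+1}=\sqrt{Q_t}/\rho$ in the last terms costs at most $4\rho\sqrt{Q_N}$. Young's inequality bounds the terms involving $\|x_t-y_t\|$ by $\sum_t\rho q_t/(2\sqrt{Q_t})\le\rho\sqrt{Q_N}$, with $0/0=0$. Hence
$$\mathcal R\le7\rho\sqrt{Q_N}-\frac1{2\rho}\sum_t\sqrt{Q_t}\,\|x_t-y_{t-1}\|^2.$$

Let $b=\sup_{\mathbb B}\mathfrak b$. Smoothness gives $\sqrt{q_t}\le2\beta\|x_t-y_{t-1}\|+2tb$. Let $I=\{t:\sqrt{q_t}>4tb\}$ and $P=\sum_{t\in I}q_t$. For $t\in I$ we have $\|x_t-y_{t-1}\|^2\ge q_t/(16\beta^2)$. Moreover $\sum_{t\in I}q_t\sqrt{Q_t}\ge\frac23P^{3/2}$ and $\sqrt{Q_N}\le\sqrt P+4bN^{3/2}$. Therefore
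$$\mathcal R\le28\rho bN^{3/2}+7\rho\sqrt P-\frac{P^{3/2}}{48\rho\beta^2}\le O\big(\rho bN^{3/2}+\beta\rho^2\big),$$
which gives (4).

**Proof of (5).** Let $\xi_t=g_t-\nabla f(\hat x_t)$. Convexity gives the anytime online-to-batch inequality [7, 13]:
$$A_tf(\hat x_t)-A_{t-1}f(\hat x_{t-1})-tf(x_\star)\le t\langle\nabla f(\hat x_t),x_t-x_\star\rangle.$$
Summing over $t$,
$$A_N\big(f(\hat x)-f(x_\star)\big)\le\mathcal R-A_N\rho\|\bar g\|+A_N\langle\bar g,c-x_\star\rangle-\sum_tt\langle\xi_t,x_t-x_\star\rangle.$$
The variables
$$Y_t=\frac{\langle\xi_t,x_t-x_\star\rangle}{\bar{\mathfrak b}_t(\rho+\|c-x_\star\|)}$$
are martingale differences bounded by $1$. By the maximal Azuma inequality, with probability at least $1-\delta$ all their partial sums have magnitude at most $\sqrt{2N\log(2/\delta)}$. The weights $t\bar{\mathfrak b}_t$ are nondecreasing, so summation by parts, as in [11], gives
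$$\Big|\sum_tt\bar{\mathfrak b}_tY_t\Big|\le2N\bar{\mathfrak b}_N\sqrt{2N\log(2/\delta)}.$$
This proves (5). ∎

### B.3 Proof of Theorem 4

The probes use at most $\sum_jT/(2j^2)\le T$ queries. With probability at least $1-\delta$, (5) holds for all of them, and we work on this event. A probe that stalls then satisfies
$$f(\hat x)-f(x_\star)\le(2\zeta/\kappa)\big(\rho+\|c-x_\star\|\big).\tag{11}$$
A probe that does not stall satisfies
$$\langle e,x_\star-c\rangle\ge\rho-\kappa\big(\rho+\|c-x_\star\|\big).\tag{12}$$

**The number of probes.** In step 1, (12) implies $\rho\le2d_0$ for every probe that does not stall. Hence $r\le4d_0$. In step 2, every update increases $\|c\|^2$ by at least $\rho^2/4$, so there are at most $1+256\gamma^{-4}$ probes. The total is $O(\Lambda)$.

If some probe would have $N=0$, then $T=O(\Lambda^2)$ and the error of the point $0$ is within the claimed bound. Otherwise every probe has $N=\Omega(T/\Lambda^2)$.

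**Some probe stalls near the sphere.** Call a probe *good* if it stalls and its ball lies in $\{|\operatorname{dep}|\le\gamma d_0\}$. If $r\le\gamma d_0$, the last probe of step 1 is good, because $\operatorname{dep}(0)=0$.

Now suppose $r>\gamma d_0$, so that $\gamma^2d_0/8\le\rho\le\gamma d_0/2$ in step 2. We show by induction that, until a good probe occurs, $\operatorname{dep}(c)\ge0$ and the loop continues. If $\operatorname{dep}(c)\ge0$, then (2) gives
$$\langle c,x_\star-c\rangle\ge0,\qquad\|c\|\le d_0<r/\gamma,\qquad\|c-x_\star\|\le d_0.$$
There are three cases.

- *The probe does not stall.* Since $\kappa(\rho+d_0)\le\rho/2$, (12) places $x_\star$ in both halfspaces of the update. Their least-norm point $c'$ satisfies $\langle c',x_\star-c'\rangle\ge0$, so $\operatorname{dep}(c')\ge0$.
- *It stalls and $\operatorname{dep}(c)>\rho$.* Then $c\ne0$, and a move of length $\rho$ keeps the depth nonnegative.
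- *It stalls and $\operatorname{dep}(c)\le\rho$.* Its ball satisfies $|\operatorname{dep}|\le2\rho\le\gamma d_0$, so the probe is good.

The loop is finite, so a good probe exists.

**The output.** The returned probe has $\zeta$ no larger than that of a good probe. By (4),
$$\zeta=O\Big(\frac{\Lambda^4\beta d_0}{T^2}+\Lambda\,\mathfrak b_\gamma\sqrt{\frac{\log(\Lambda/\delta)}T}\Big).$$
Every probe has $\rho+\|c-x_\star\|\le r+r/\gamma+d_0=O(d_0/\gamma)$. Substituting both bounds into (11) proves the theorem. ∎

## C Auxiliary lemmas

**Lemma 1.** *Let $h,\ell$ be convex and $L$-smooth. Suppose $\|\nabla h-\nabla\ell\|^2\le M\varepsilon$ wherever $0\le\ell-h\le\varepsilon$. Then $h\vee_\varepsilon\ell$ is convex and $(L+M)$-smooth.*

*Proof.* The function is a maximum of convex functions. Along a unit-speed line, its derivative $(1-\lambda)h'+\lambda\ell'$ is locally Lipschitz. Almost everywhere, its second derivative is $(1-\lambda)h''+\lambda\ell''+\lambda'(\ell-h)'$. The last term vanishes where $\ell-h\notin[0,\varepsilon]$. Elsewhere it is at most $((\ell-h)')^2/\varepsilon\le M$. So the second derivative along every line lies in $[0,L+M]$, which gives the claim. ∎

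**Lemma 2.** *Let $w$ be a unit vector, $D=\langle w,x_\star\rangle>0$ and $0<\varepsilon\le D^2/2$. Let $C$ be a compact convex set on which $\langle w,\cdot\rangle\ge-D$, and whose only point with $\langle w,x\rangle\ge D$ is $x_\star$. Let $h$ be convex and $L$-smooth, with $h\ge\frac12\operatorname{dist}(\cdot,C)^2$ and $h(x_\star)=0$. Put $\ell(x)=\varepsilon(1-\langle w,x\rangle/D)$. Then $h\vee_\varepsilon\ell$ is convex and $(17L+1)$-smooth, with minimum $0$ attained only at $x_\star$.*

*Proof.* Suppose $h(x)\le\ell(x)$, and let $t=-\langle w,x\rangle/D$. Then $\frac{D^2}2[t-1]_+^2\le\varepsilon(1+t)$, which forces $t\le3$ and hence $h(x)\le4\varepsilon$. Since $h\ge0$ is $L$-smooth, $\|\nabla h(x)\|^2\le2Lh(x)\le8L\varepsilon$. Also $\|\nabla\ell\|^2\le\varepsilon/2$. Lemma 1 therefore applies with $M=16L+1$.

The soft maximum is nonnegative, and it vanishes exactly where $h=0$ and $\ell\le0$. The only such point is $x_\star$. ∎

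**Lemma 3.** *Let $C_k=\operatorname{conv}\bigcup_{i=0}^k\mathbb B(p_i,\rho_i)$ for $k\le m$, and let $\nu=x-\operatorname{Proj}_{C_k}(x)$. If $\langle\nu,p_j-p_k\rangle\le(\rho_k-\rho_j)\|\nu\|$ for all $k<j\le m$, then $\operatorname{Proj}_{C_m}(x)=\operatorname{Proj}_{C_k}(x)$.*

*Proof.* The point $y=\operatorname{Proj}_{C_k}(x)$ maximizes $\langle\nu,\cdot\rangle$ over $C_k$. For $j>k$, the maximum of this function over $\mathbb B(p_j,\rho_j)$ is
$$\langle\nu,p_j\rangle+\rho_j\|\nu\|\le\langle\nu,p_k\rangle+\rho_k\|\nu\|\le\langle\nu,y\rangle.$$
So $y$ also maximizes $\langle\nu,\cdot\rangle$ over $C_m$, which characterizes it as the projection of $x$ onto $C_m$. ∎
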